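# AN $n\log n$ LOWER BOUND FOR THE EXACT FITTING OF ADDITIVE SPLINE MODELS WITH RANDOM DESIGNS

Claude

*Autonomous unpublished manuscript*

## Abstract

A cubic smoothing spline can be fitted exactly to $n$ observations in $O(n)$ operations. We prove that an additive model with two or more such components cannot. If the design points are sampled independently from a density satisfying a mild condition, then, with probability tending to one, every algorithm that computes the fit exactly by real arithmetic, square roots and comparisons needs at least $cn\log n$ operations. The same bound holds for the exact degrees of freedom, leverages, generalized cross-validation score and marginal likelihood, even if complete fits are supplied at a price of $n$ operations each. We also show that solving a symmetric linear system exactly needs at least $cn^2p\log(1/p)$ operations for almost all sparsity patterns of density $p$, where $(1+\delta)/n\le p=o(1)$. The bounds rest on no complexity hypothesis. The proof combines Huh's theorem on the maximum likelihood degree with estimates for the inverse of a random matrix.

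*2020 Mathematics subject classification*: 62G08, 65D10, 65F50, 68Q17.

*Keywords and phrases*: Additive model, algebraic complexity, backfitting, marginal likelihood, random matrix, smoothing spline, sparse linear system.

## 1. Introduction

Suppose that $n$ observations follow the additive model

$$y(i)=\sum_{j=1}^m f_j(x_{ij})+e(i),\tag{1.1}$$

and that, for given $\lambda_1,\dots,\lambda_m>0$, the components are estimated by minimizing

$$\sum_{i=1}^n\Big\{y(i)-\sum_{j=1}^m f_j(x_{ij})\Big\}^2+\sum_{j=1}^m\lambda_j^{-1}\int\{f_j^{(2)}\}^2 .\tag{1.2}$$

When $m=1$ and the design points are sorted, $O(n)$ operations give the fit (Reinsch, 1967), the leverages and generalized cross-validation score (Hutchinson and de Hoog, 1985), and the marginal likelihood (Wecker and Ansley, 1983). When $m\ge2$ it is usual to iterate the one-component smoothers. This is the backfitting algorithm. Its convergence was proved by Buja, Hastie and Tibshirani (1989) and, for more general penalized least squares problems, by Ansley and Kohn (1994). The case for backfitting rests on the premise that estimating the components simultaneously is intrinsically more expensive than estimating one of them.

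This paper proves that premise for exact computation. We fix $m\ge2$ and draw the design points from a density satisfying Assumption 3.1. Theorem 3.1 shows that, with probability tending to one, the exact fit requires at least $cn\log n$ multiplications, divisions and square roots. Additions and comparisons are free, so the bound is unrelated to sorting. Theorem 3.2 shows that the quantities used to choose the $\lambda_j$ are expensive for a further reason: even $o(\log n)$ exact fits, together with $o(n\log n)$ other operations, cannot produce them. Theorem 4.1 gives a corresponding bound for linear systems with a random sparsity pattern. These results say nothing about approximate solutions. They also leave a gap, since conjugate gradients give the exact fit in $O(n^2)$ operations.

The classical lower bounds for sparse systems restrict the algorithm. Hoffman, Martin and Rose (1973) and Lipton, Rose and Tarjan (1979) treat Gaussian elimination, and Demmel (2018) treats a wider class of factorization methods. Kyng and Zhang (2017) reduce general systems to structured ones. Ghosh, Hastie and Owen (2022) and Zou and Ding (2024) bound the number of iterations of backfitting itself. We know of no earlier superlinear bound for unrestricted algorithms that applies to additive models or to random patterns.

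Our approach descends from the degree bounds of Strassen (1973) and Baur and Strassen (1983), and the topological bounds of Ben-Or (1983). The degree bound does not apply directly, because the fit is determined by $O(n)$ quadratic equations. We use instead the fact that an algorithm for the fit must break down at every complex design where the normal equations are singular. It may break down elsewhere as well, and the following theorem shows that this cannot help it. A related monotonicity property of polar degrees is due to Fassarella and Pereira (2007).

THEOREM 1.1. (Huh, 2013, Theorem 1) *Let $U$ be a smooth irreducible closed subvariety of $(\mathbb C^*)^h$, with dimension $d$, Euler characteristic $\chi(U)$ and coordinates $\omega_1,\dots,\omega_h$. For all $(c_1,\dots,c_h)$ outside a proper algebraic subset, $\sum c_l\log\omega_l$ has exactly $(-1)^d\chi(U)$ critical points on $U$, all nondegenerate.*

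Huh states this for integer $c_l$. It then holds for general complex $c_l$, because the set on which the conclusion holds is constructible and Zariski dense.

The main step is to show that the log determinant of a random pattern has very many critical points. We do this by finding a region on which certain entries of the inverse stay small but have a very large Jacobian. Section 2 sets up the count, Section 3 applies it to additive splines, and Section 4 applies it to general sparse systems. Two longer proofs are in the appendix. Throughout, $c$ and $C$ are positive constants that may change from line to line, a prime on a vector or matrix denotes transposition, and *with high probability* means with probability tending to one.

## 2. Counting Critical Points

A *program* is an algebraic computation tree with input $u\in\mathbb R^q$. It may form affine combinations of known quantities with arbitrary real constants, and branch on their signs, free of charge. Each product, quotient or square root costs one operation. The program may depend in any way on $n$, the smoothing parameters and the sparsity pattern.

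A *system of size $s$* is a set of $s$ polynomial equations of degree at most two in $(u,z)\in\mathbb C^q\times\mathbb C^s$. A solution is *simple* if the Jacobian with respect to $z$ is nonsingular. The simple solutions form a smooth variety, and the projection of each connected component to $u$ is locally biholomorphic. Its image is therefore open and, being constructible, contains the complement of a hypersurface.

The inputs for which a program follows a given path, with given radicands equal to zero, form a semialgebraic set. There are countably many such sets, and their boundaries have measure zero. So near almost every input the program follows one path, and each radicand is positive or identically zero. Discard the zero radicands. Write a product as $z=L_1L_2$, a reciprocal as $zL_1=1$, and a square root as the pair $z^2=L_1$, $z\tilde z=1$, where $L_1,L_2$ are affine in the earlier quantities. The Jacobian is triangular, and the equations force its diagonal to be nonzero. Thus

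(2.1) *a path of cost $s$ gives a system of size at most $2s$, all of whose complex solutions are simple.*

Let $\phi$ be a possibly multivalued function on $\mathbb C^q$ whose gradient is rational. We evaluate it only at *regular* points, where the gradient is holomorphic. A system *describes* $\phi$ if, along a branch $z(u)$ of simple solutions over an open set of real $u$, the function $\phi$ is an affine combination of the $u_i$, the $z_l$, and the logarithms of some positive $z_l$.

We attach two numbers to $\phi$. Let $\Delta(\phi)$ be the largest number of nondegenerate solutions of

$$L'\nabla\phi(S\xi)=b,\qquad \xi\in\mathbb C^\ell,\tag{2.2}$$

over all $\ell$, affine maps $S$, $q\times\ell$ matrices $L$ and vectors $b$. Let $N(\phi)$ be the largest number of nondegenerate critical points of

$$\sum_{i=1}^4\alpha_i\phi(S_i\xi)-b'\xi,\qquad\xi\in\mathbb C^d,\tag{2.3}$$

over all $d$, affine maps $S_i$, constants $\alpha_i$ and vectors $b$. Nondegeneracy forces $d\le4q$. We repeatedly use the fact that a nondegenerate zero of a holomorphic map persists under locally uniformly small perturbations.

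LEMMA 2.1.

(i) *In the definition of $\Delta(\phi)$ the points $S\xi$ can be required to avoid any given hypersurface.*

(ii) *Let $S_t$ be affine maps, $\alpha_t$ constants, and $\psi$ a function with rational gradient. Suppose that, for each compact set $K$ outside some hypersurface, $\phi$ is regular on $S_tK$ for large $t$ and $\nabla(\alpha_t\phi\circ S_t)\to\nabla\psi$ uniformly on $K$. Then $\Delta(\psi)\le\Delta(\phi)$.*

(iii) *Both $\Delta(\phi)$ and $\Delta(u'\nabla\phi(u))$ are at most $N(\phi)$.*

PROOF. Replace $S\xi$ in (2.2) by $S\xi+v$, and vary $(v,b)$ slightly. Each solution $\xi(v,b)$ persists, and $(v,b)\mapsto(v,\xi)$ is locally invertible. Hence $(v,b)\mapsto S\xi+v$ is a submersion, and a general choice of $(v,b)$ gives (i). Part (ii) follows from (i) and persistence, since equations of the form (2.2) for $\alpha_t\phi\circ S_t$ are also of that form for $\phi$.

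For (iii), each nondegenerate solution $\xi$ of (2.2) gives a nondegenerate critical point $(\xi,0)$ of the function $\zeta'\{L'\nabla\phi(S\xi)-b\}$ of $(\xi,\zeta)$. This function is the limit as $\varepsilon\to0$ of

$$\varepsilon^{-1}\{\phi(S\xi+\varepsilon L\zeta)-\phi(S\xi)\}-b'\zeta,$$

which has the form (2.3) with two terms. For the second bound apply this argument to $u'\nabla\phi(u)$, using (i) to stay where $\phi$ is regular. Then approximate $u'\nabla\phi(u)$ by $\{\phi((1+\varepsilon_1)u)-\phi(u)\}/\varepsilon_1$, which gives four terms. ∎

The next lemma bounds $N$ from above. In Part (ii) the system need not compute $D$.

LEMMA 2.2.

(i) *If a system of size $s$ describes $\phi$, then $N(\phi)\le6^{4(q+s)}$.*

(ii) *Suppose that all solutions of a system of size $s$ are simple, and that the polynomial $D(u)$ has no zero on some connected component of the solution set. Then $N(\log D)\le6^{4(q+s)}$.*

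For a graph $\mathcal G$, let $\operatorname{Sym}(\mathcal G)$ be the space of symmetric matrices whose off-diagonal entries vanish except on the edges of $\mathcal G$. Define the random graph $\mathcal G_{\nu,k}$ on $\nu$ left and $\nu$ right vertices as follows. Join each left vertex to each right vertex independently with probability $p=k/\nu^2$. Then draw $k$ independent uniform ordered pairs $(i_l,j_l)$ of left vertices, and join $i_l$ to $j_l$ whenever they differ.

LEMMA 2.3. *Suppose that $\nu\to\infty$, $p\to0$ and $p\ge\nu^{-1/10}$. There is an absolute constant $c>0$ such that, with high probability, the functions $\log\det M$ and $\operatorname{tr}M^{-1}$ on $\operatorname{Sym}(\mathcal G_{\nu,k})$ both satisfy $\Delta\ge p^{-ck}$.*

The proofs of Lemmas 2.2 and 2.3 are deferred to the appendix.

## 3. Additive Spline Case

We now return to (1.2), under the following condition.

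ASSUMPTION 3.1. The number $m\ge2$ is fixed, and the vectors $(x_{i1},\dots,x_{im})$ are independent with a common density. There is a rectangle $I\times J$ on which the joint density of the first two covariates is bounded away from zero, and the density of the second covariate is bounded on $J$.

This holds for any nonsingular normal distribution, and for any density on a cube that is bounded above and away from zero.

Let $X$ be the $n\times(m+1)$ matrix with rows $(1,x_{i1},\dots,x_{im})$. Let $K_j$ have entries $|x_{ij}-x_{lj}|^3/12$, and put $\Sigma=I+\sum\lambda_jK_j$. If $X$ has full rank, the residual vector $r$ of the minimizer of (1.2) is determined by the nonsingular equations

$$\Sigma r+X\beta=y,\qquad X'r=0;\tag{3.1}$$

see Wahba (1990). Ties among the design points are allowed here. Write $r=Ry$ and $\tau=\operatorname{tr}R$, and let $D$ be $(-1)^{m+1}$ times the determinant of (3.1). If the columns of $Z$ are an orthonormal basis of the null space of $X'$, then

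$$R=Z(Z'\Sigma Z)^{-1}Z',\qquad D=\det(X'X)\det(Z'\Sigma Z).$$

Fix the orderings of the observations by each covariate. The absolute values in $K_j$ then become fixed signs, so $D$ is a polynomial in $x$ and $\tau$ is a rational function. We use these expressions for all complex $x$. Multiplying $x$ by a scalar leaves $Z$ unchanged and multiplies each $K_j$ by the cube of the scalar. Hence

$$x'\nabla\log D=2m+3(n-m-1-\tau).\tag{3.2}$$

Cut the first ordering into blocks of consecutive observations. Label one block $0$, and label some others by the vertices of a graph $\mathcal G$, one block to each vertex. Three observations that are consecutive in the second ordering form a *triple of type $(u,0,v)$* if they lie in the blocks $u,0,v$ in that order. We say that the orderings *contain* $\mathcal G$ if, for some such labelling, there are disjoint triples consisting of one of type $(u,0,v)$ for each edge $uv$, and four of type $(u,0,0)$ for each vertex $u$.

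LEMMA 3.1. *Suppose that the orderings of the first $n-m+2$ observations contain $\mathcal G$. Then, for all positive $\lambda_j$, we have $\Delta(\tau)\ge\Delta(\operatorname{tr}M^{-1})$, where $M$ ranges over $\operatorname{Sym}(\mathcal G)$.*

PROOF. We apply Lemma 2.1(ii) three times.

*Reduction to two components.* For $j\ge3$ set the $j$th covariate equal to the indicator of observation $n-m+j$. Then (3.1) forces the last $m-2$ residuals to vanish, and the other residuals satisfy the equations of the two-component model. The remaining equations determine the coefficients of these indicators. We may therefore assume that $m=2$.

*Separating the triples.* Give each chosen triple $T$ a parameter $a_T\in(0,1)$. For $t>3$ define a design $x(t,a)$, affine in $a$, as follows. The first covariate equals $lt$ on the $l$th block. Cut the second ordering into groups, namely the chosen triples and the remaining single observations. On the $l$th group the second covariate equals $lt$ for a single observation, and $(lt-a_T,\ lt,\ lt+1)$ for a triple $T$. This design respects both orderings weakly, and a triple of type $(u,0,0)$ shows that $X$ has full rank.

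The vector $c_T=(1,-1-a_T,a_T)'$ spans the contrasts on $T$ that annihilate linear functions of the second covariate. Direct calculation gives $c_T'K_2c_T=a_T^2(1+a_T)/3$. Put

$$\kappa(a)=2(1+a+a^2),\qquad w(a)=\{\kappa(a)+\lambda_2a^2(1+a)/3\}^{-1},$$

and write $\kappa_T=\kappa(a_T)=c_T'c_T$ and $w_T=w(a_T)$. Smoothing a vector $\tilde y$ on the three points of $T$ alone gives the minimum value $w_T(c_T'\tilde y)^2$. For $T$ of type $(u,0,v)$ let $g_T=e_u+a_Te_v$, where the $e_u$ are unit vectors indexed by the vertices and $e_0=0$. We claim that the minimum $y'Ry$ of (1.2) satisfies

$$\lim_{t\to\infty}y'Ry=\min_\theta\sum_Tw_T(c_T'y-g_T'\theta)^2.\tag{3.3}$$

For a lower bound on (1.2), let $\theta_u$ be the value of $f_1$ on block $u$ minus its value on block $0$. Discard the single observations, the first penalty, and the second penalty outside the triples. What remains is at least the sum in (3.3).

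For an upper bound, take the optimal $\theta$ and set $f_1(x)=F(x/t)$. Here $F$ is a fixed smooth function of compact support, chosen so that $f_1$ equals $\theta_u$ on block $u$ and zero on the other blocks. Its penalty is $O(t^{-3})$. Choose $f_2$ optimally on each triple, and let it match the partial residual, with zero slope, at each single observation. Joining these pieces by cubics, and continuing linearly at the ends, adds $O(t^{-1})$. This proves (3.3).

The $c_T$ have disjoint supports, so taking the trace of the quadratic form (3.3) gives

$$\tau(x(t,a))\to\tau_\infty(a)=\sum_T\kappa_Tw_T-\operatorname{tr}(M_1^{-1}M_2),$$

where

$$M_1=\sum_Tw_Tg_Tg_T',\qquad M_2=\sum_T\kappa_Tw_T^2g_Tg_T'.$$

Now $\tau(x(t,a))$ is a polynomial in $(t,a)$ divided by $D(x(t,a))$. Since it converges for an open set of real $a$, the degree in $t$ of the numerator is at most that of the denominator. The convergence is therefore locally uniform for complex $a$, wherever the leading coefficient of the denominator is nonzero. Hence $\Delta(\tau)\ge\Delta(\tau_\infty)$.

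*Expanding at a pole.* We choose a complex point $a^0$ at which $M_1=0$ and $M_2=I$. Set $a_T^0=0$ for the triples representing edges. Both matrices are then diagonal, and it remains to prescribe the sum of $(w,\kappa w^2)$ over the four triples of each vertex.

Consider the curve $a\mapsto(w,\kappa w^2)$, omitting the finitely many $a$ at which $w$ has a pole or $dw/da=0$. Since $\kappa$ is nonzero at the poles of $w$, the functions $1,w,\kappa w^2$ are linearly independent, and the curve does not lie in a line. The sums of two of its points therefore contain a nonempty Zariski open set $U\subset\mathbb C^2$. As $U+U=\mathbb C^2$, every point is a sum of four points of the curve, and $a^0$ exists.

At $a^0$, the derivative of $M_1$ with respect to a parameter of the vertex $u$ is a nonzero multiple of $e_ue_u'$. The derivative for the edge $uv$ is $(e_ue_v'+e_ve_u')/2$ plus a diagonal matrix. So the differential of $M_1$ maps onto $\operatorname{Sym}(\mathcal G)$ and has a linear right inverse $\mathcal L$. Then $M_1(a^0+\varepsilon\mathcal LM)=\varepsilon M+O(\varepsilon^2)$, and

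$$-\varepsilon\,\tau_\infty(a^0+\varepsilon\mathcal LM)\to\operatorname{tr}M^{-1}$$

locally uniformly on $\det M\ne0$. Hence $\Delta(\tau_\infty)\ge\Delta(\operatorname{tr}M^{-1})$. ∎

LEMMA 3.2. *Under Assumption* 3.1 *there are $c>0$ and sets $\Pi_n$ of orderings, with probability tending to one, for which $N(\tau)$ and $N(\log D)$ are at least $n^{cn}$ for all positive $\lambda_j$.*

PROOF. Use the first $n-m+2$ observations, and put $\nu=\lceil n^{0.51}\rceil$. Divide $I$ into three equal parts. One part defines block $0$. Divide each of the other two into $\nu$ equal intervals, which define the left and right blocks.

Condition on the second covariate. With high probability the observations in $J$ supply at least $cn$ disjoint consecutive triples. For these observations the first covariates are conditionally independent. By Assumption 3.1, each has a mixture distribution giving a fixed weight $\delta>0$ to the uniform distribution on $I$. Thus each triple independently has probability at least $(\delta/3)^3$ of providing a uniform draw from any specified one of the four classes

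$$(\text{left},0,\text{right}),\quad(\text{left},0,\text{left}),\quad(\text{left},0,0),\quad(\text{right},0,0).$$

If $k=\lfloor c_1n\rfloor$ with $c_1$ small, then with high probability there are at least $2k$ independent draws from each class.

Since $k/\nu$ grows as a power of $n$, the last two classes give every vertex four triples with high probability. The second class gives the pairs $(i_l,j_l)$. The first $2k$ draws of the first class give $(2-o(1))k$ distinct pairs, whereas $\mathcal G_{\nu,k}$ has $(1+o(1))k$ edges from left to right. Both sets are uniform given their sizes, so they can be coupled with the former containing the latter with high probability.

The orderings therefore contain $\mathcal G_{\nu,k}$ with high probability. Its density $k/\nu^2$ is of order $n^{-0.02}$, so Lemmas 2.3 and 3.1 give $\Delta(\tau)\ge n^{cn}$. The result follows from (3.2) and Lemma 2.1(iii). ∎

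THEOREM 3.1. *Suppose that Assumption* 3.1 *holds. There is a constant $c>0$, depending only on the distribution of the covariates, such that the following is true for large $n$ and all positive $\lambda_1,\dots,\lambda_m$. Every program that computes the fitted values of* (1.2) *exactly has cost at least $cn\log n$ at almost every input $(x,y)$ whose orderings belong to $\Pi_n$. The orderings belong to $\Pi_n$ with probability tending to one.*

PROOF. Here $q=(m+1)n$. Take a path of cost $s$ that is followed on an open set of such inputs, and form the system (2.1). Let $V$ be the component of its solution set containing the branch computed by the program. The residual vector $r$ is an affine function on $V$. On the real branch,

$$X'r=0,\qquad\operatorname{rank}(X,\ y-\Sigma r)\le m+1 .\tag{3.4}$$

These are polynomial conditions, so they hold throughout $V$.

Suppose that $D$ vanishes at a point of $V$. The projection of $V$ contains a neighbourhood $\mathcal X\times\mathcal Y$ of the corresponding $(x,y)$. The zeros of $D$ have codimension one, while $X$ loses rank in codimension $n-m\ge2$. So there is an $x\in\mathcal X$ at which $D=0$ and $X$ has full rank. At this $x$ there are $v\ne0$ and $\gamma$ with $\Sigma v+X\gamma=0$ and $X'v=0$. By (3.4), every $y\in\mathcal Y$ can be written as $\Sigma r+X\beta$ with $X'r=0$. Thus

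$$v'y=v'\Sigma r=-\gamma'X'r=0$$

on the open set $\mathcal Y$, which is impossible.

Hence $D$ has no zero on $V$. Lemmas 2.2(ii) and 3.2 give $6^{4(q+2s)}\ge n^{cn}$, as required. ∎

Smoothing parameters and standard errors are obtained from the degrees of freedom $n-\tau$, the vector of leverages $1-R_{ii}$, the score $\mathrm{GCV}=nr'r/\tau^2$, or the marginal log likelihood

$$-\tfrac12\{\log D+y'r/\sigma^2+(n-m-1)\log(2\pi\sigma^2)\},$$

where $\sigma^2$ is given. For the likelihood we allow the program to finish with an affine combination of known quantities and their logarithms, each logarithm costing one operation.

One might hope to obtain these quantities by fitting the model to a few well-chosen responses. We therefore allow *calls*, in which the program supplies any known response vector and positive smoothing parameters, and receives the exact solution $(r,\beta)$ of (3.1).

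THEOREM 3.2. *In the setting of Theorem* 3.1, *suppose that a program with calls computes any one of these four quantities exactly. At almost every input whose orderings belong to $\Pi_n$, its cost $s$ and its number of calls $h$ satisfy*

$$s+nh\ge cn\log n .$$

PROOF. A call adds only $O(n)$ equations to the system of a path. To see this, introduce as unknowns $r$, $\beta$ and the products $x_{ij}r_i$, $x_{ij}^2r_i$, $x_{ij}^3r_i$. The $i$th entry of $K_jr$ is a cubic in $x_{ij}$ whose coefficients are linear in these unknowns, so it requires three further products. Equations (3.1) then have degree at most two. All the new equations are linear and nonsingular in the new unknowns along the real branch, so that branch remains simple.

The output is thus described by a system of size $O(s+nh)$. With one more call and $O(n)$ more operations we obtain a description of $\tau$ from any of the first three quantities, or of $\log D$ from the fourth. Lemmas 2.2(i) and 3.2 complete the proof. ∎

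EXAMPLE 3.1. Accelerated backfitting. A sweep of backfitting costs $O(n)$ operations. This remains true with over-relaxation, conjugate gradient acceleration, or extrapolation from a bounded number of iterates. By Theorem 3.1, no such scheme reaches the exact fit in $o(\log n)$ sweeps on a typical design. By Theorem 3.2, even the exact limits of $o(\log n)$ runs, with $O(n)$ further work per run, do not give the exact degrees of freedom.

## 4. General Sparse Case

Let $\mathcal G(n,p)$ be the random graph in which each pair of $n$ vertices is joined independently with probability $p$. If $p\le(1-\delta)/n$, then with high probability each component has at most one cycle, and elimination solves a positive definite system with this pattern in $O(n)$ operations. Above the threshold $1/n$ the cost is superlinear in the number of nonzero entries, provided only that the density tends to zero.

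THEOREM 4.1. *Fix $\delta>0$ and suppose that $(1+\delta)/n\le p=o(1)$. With high probability $\mathcal G=\mathcal G(n,p)$ has the following property. Every program that computes $M^{-1}y$ exactly on a nonempty open set of real inputs $(M,y)$, with $M\in\operatorname{Sym}(\mathcal G)$ nonsingular, has cost at least*

$$c\,n^2p\log(1/p)$$

*at almost every input in that set. Here $c>0$ depends only on $\delta$.*

PROOF. The graph contains the union of independent random graphs with edge probabilities $p_1=(1+\delta/2)/n$ and $p_2=p-p_1\ge cp$. With high probability the first has a path with at least $\gamma n$ vertices, where $\gamma=\gamma(\delta)>0$ (Ajtai, Komlós and Szemerédi, 1981). Cut from this path $2\nu$ disjoint segments of $h$ vertices each, where

$$h=\max\{1,\lfloor(n^{1/20}p)^{-1/2}\rfloor\},\qquad\nu=\lfloor\gamma n/(2h)\rfloor\ge cn^{21/40}.$$

The second graph joins pairs of segments independently with probability $p_*=1-(1-p_2)^{h^2}$, which is of order $\max(p,n^{-1/20})$. Put $k=\lfloor p_*\nu^2/4\rfloor$, which is of order $n^2p$. By the coupling used in Lemma 3.2, the graph of segments contains $\mathcal G_{\nu,k}$ with high probability. The hypotheses of Lemma 2.3 hold.

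Given $M_0\in\operatorname{Sym}(\mathcal G_{\nu,k})$, construct $\tilde M\in\operatorname{Sym}(\mathcal G)$ as follows. Place each diagonal entry of $M_0$ at one vertex of the corresponding segment, and each off-diagonal entry on one edge between the corresponding segments. Put ones on the diagonal outside the segments. Let $\mathcal L$ be the Laplacian of the union of the segments. Its null space is spanned by the indicators of the segments and of the outside vertices, so

$$t^{-\operatorname{rank}\mathcal L}\det(\tilde M+t\mathcal L)\to C_0\det M_0\qquad(t\to\infty)$$

with $C_0\ne0$. Lemmas 2.1 and 2.3 now give $\log N(\log\det M)\ge cn^2p\log(1/p)$ on $\operatorname{Sym}(\mathcal G)$.

Form $V$ from the program as in Theorem 3.1. The output $f$ satisfies $Mf=y$ throughout $V$. Since the projection of $V$ is open, each $M$ occurring on $V$ has an open set in its range. Thus $\det M$ has no zero on $V$, and Lemma 2.2(ii) applies with $q=O(n^2p)$. ∎

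EXAMPLE 4.1. Smoothing on a network. Consider minimizing

$$\sum_i w_i\{y(i)-f_i\}^2+\sum_{ij\in\mathcal G}w_{ij}(f_i-f_j)^2,$$

with the positive weights and $y$ as inputs. The matrices of the normal equations fill an open subset of $\operatorname{Sym}(\mathcal G)$. So on a random graph of fixed mean degree greater than one, the exact solution needs $cn\log n$ operations with high probability. This is so even when the weights are confined to an open set on which the equations are well conditioned.

## Appendix: Proofs

PROOF OF LEMMA 2.2. We first record a consequence of Bézout's theorem. Let $W\subset\mathbb C^h$ be an open part of the common zero set of some polynomials of degree at most two, on which their gradients are independent. Let $\omega_l$ be the coordinates. Then

(A.1) *an affine function plus $\sum c_l\log(\omega_l+t)$ has at most $6^h$ nondegenerate critical points on $W$.*

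Indeed, each such point gives an isolated solution of the Lagrange equations. After denominators are cleared, these consist of $h$ equations of degree at most three and at most $h$ equations of degree at most two.

For Part (i), let $V$ be the component of simple solutions containing the given branch, with the zeros of the arguments of the logarithms removed. Let $\Phi(u,z)$ be the combination that equals $\phi$ on the branch. By analytic continuation, $d\Phi=d\phi$ on $V$ wherever $\phi$ is regular. For Part (ii), let $V$ be the given component and put $\phi=\log D$.

In either case take a function (2.3) with $N(\phi)$ nondegenerate critical points, and define

$$W=\{(\xi,z^1,\dots,z^4):(S_i\xi,z^i)\in V,\ i=1,\dots,4\}\subset\mathbb C^{d+4s}.$$

The projection of $V$ contains the complement of a hypersurface. So after small general translations of the $S_i$, which preserve the critical points, $W$ is nonempty. It is smooth, and its projection to $\xi$ is locally biholomorphic. Choose an irreducible component $W_0$. Its image also contains the complement of a hypersurface. After a small general change in $b$, all $N(\phi)$ critical points lie in this image, and so lift to nondegenerate critical points on $W_0$.

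In Part (i) they are critical points of $\sum\alpha_i\Phi(S_i\xi,z^i)-b'\xi$. Thus (A.1) gives $N(\phi)\le6^{d+4s}\le6^{4(q+s)}$.

In Part (ii) the variety $W_0$ is closed, because all solutions are simple. Replace $b'\xi$ by $\sum b_lt\log(\xi_l+t)$. For large $t$ the critical points persist, and they lie in

$$U=\{\omega\in W_0:\ \omega_l+t\ne0\text{ for all }l\}.$$

The functions $\omega_l+t$ embed $U$ as a smooth closed subvariety of a torus. By Theorem 1.1 and (A.1),

$$(-1)^d\chi(U)\le6^{d+4s}.$$

The four polynomials $D(S_i\xi)$ have no zero on $U$, so appending them as coordinates gives a second closed embedding in a torus. Our function is a linear combination of the logarithms of the coordinates of this second embedding. Its nondegenerate critical points persist when the coefficients are made general. Theorem 1.1 therefore gives $N(\log D)\le(-1)^d\chi(U)$. ∎

PROOF OF LEMMA 2.3. Put $\eta=p^{1/4}$ and $\mu=p/\eta^2$. Let $\mathcal E$ be the set of edges from left to right, and let $A$ be its $2\nu\times2\nu$ adjacency matrix. With high probability,

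$$|\mathcal E|=(1+o(1))k,\qquad\|A-\mathbb EA\|\le C(p\nu)^{1/2}.\tag{A.2}$$

The second statement is the standard spectral norm bound for independent bounded entries (Vu, 2007).

Let $B$ be the $\nu\times\nu$ matrix whose entries are zero off $\mathcal E$, and independent and uniform on $[-\sqrt{3/(p\nu)},\sqrt{3/(p\nu)}\,]$ on $\mathcal E$. Unconditionally, its entries are independent with mean zero and variance $1/\nu$. Define

$$M=\begin{pmatrix}\eta I&B\\B'&-\eta I\end{pmatrix},\qquad G=M^{-1},\qquad\Lambda=\begin{pmatrix}I&0\\0&-I\end{pmatrix},$$

and denote the blocks of $G$ by $G_{LL},G_{LR},G_{RL},G_{RR}$. Since $M^2$ is block diagonal, we have $G_{LL}=\eta(\eta^2I+BB')^{-1}$ and $G_{RR}=-\eta(\eta^2I+B'B)^{-1}$, and

$$\|G\|\le\eta^{-1},\qquad G^2=\eta^{-1}\operatorname{diag}(G_{LL},-G_{RR}).\tag{A.3}$$

Let $F(B)=(G_{i_lj_l})_{l\le k}$. By (A.3), each coordinate of $F$ is a constant multiple of a partial derivative of $\log\det M$ on $\operatorname{Sym}(\mathcal G_{\nu,k})$, and also of $\operatorname{tr}M^{-1}$. It therefore suffices to find $\ell$ coordinates of $F$ which, as functions of $\ell$ entries of $B$, take some value at $p^{-ck}$ nondegenerate points.

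*Step 1. The entries of $G$.* This step is a simple case of the argument for the local semicircle law; see Erdős, Knowles, Yau and Yin (2013). For a left vertex $i$, let $b'$ be row $i$ of $B$, and let $G^{(i)}$ be the inverse of $M$ with row and column $i$ deleted. This matrix is independent of $b$ and has norm at most $\eta^{-1}$. With $Q=-G^{(i)}_{RR}$, the Schur complement formula gives

$$G_{ii}=(\eta+b'Qb)^{-1},\qquad G_{ij}=-G_{ii}\sum_vb_vG^{(i)}_{vj}\quad(j\ne i).$$

We apply Hoeffding's inequality to the linear forms. For the quadratic form we use the Hanson–Wright inequality (Rudelson and Vershynin, 2013): for independent centred $b_v$ bounded by $K$,

$$\mathbb P(|b'Qb-\mathbb E\,b'Qb|>t)\le2\exp\Big\{-c\min\Big(\frac{t^2}{K^4\|Q\|_F^2},\frac{t}{K^2\|Q\|}\Big)\Big\}.$$

With high probability, for all such $i$ and $j$,

$$\Big|\sum_vb_vG^{(i)}_{vj}\Big|\le\frac{\log\nu}{\eta(p\nu)^{1/2}},\qquad\Big|b'Qb-\frac{\operatorname{tr}Q}{\nu}\Big|\le\frac{\log\nu}{\eta p\nu^{1/2}}.$$

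Put $g=\operatorname{tr}G_{LL}/\nu=-\operatorname{tr}G_{RR}/\nu>0$. The matrices $Q$ and $-G_{RR}$ differ by rank at most one, so $|\operatorname{tr}Q-\nu g|\le2/\eta$. Using $p\ge\nu^{-1/10}$, we obtain $G_{ii}(\eta+g)=1+O(\nu^{-1/3})$. Averaging over $i$ shows that $g$, and hence each $G_{ii}$, is within $O(\nu^{-1/3})$ of $\gamma(\eta)=\{(\eta^2+4)^{1/2}-\eta\}/2$. The right vertices are treated in the same way. Thus, uniformly in $i\ne j$,

$$G_{ii}=\gamma(\eta)\Lambda_{ii}+O(\nu^{-1/3}),\qquad|G_{ij}|\le\frac{2\log\nu}{\eta(p\nu)^{1/2}}=O(\nu^{-1/3}).\tag{A.4}$$

The same estimates hold for the inverse $\tilde G$ obtained by replacing $\eta$ with $\eta+\eta^3$. Now $G-\tilde G=\eta^3G\Lambda\tilde G$, so $\|G-\tilde G\|\le\eta$ and

$$\|G\Lambda G-\eta^{-3}(G-\tilde G)\|\le1 .$$

By (A.4), every entry of $G\Lambda G$ is therefore $O(1)$. Define $\Gamma=(G^2+G\Lambda G)/2$, so that $\Gamma_{uv}=\sum_{i\text{ left}}G_{iu}G_{iv}$. Then (A.3) and (A.4) give

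$$\Gamma_{uu}=(2\eta)^{-1}+O(1),\qquad\Gamma_{uv}=O(1)\quad(u\ne v),\qquad\|\Gamma\|\le\eta^{-2}.\tag{A.5}$$

*Step 2. The Jacobian of $F$.* Fix $\mathcal E$ and $B$ satisfying (A.2), (A.4) and (A.5), so that only the pairs $(i_l,j_l)$ remain random. Up to sign, the rows of the $k\times|\mathcal E|$ Jacobian $J$ are independent copies of

$$z=(G_{iu}G_{jv}+G_{iv}G_{ju})_{uv\in\mathcal E},$$

where $i,j$ are independent uniform left vertices. The matrix $\Omega=\mathbb Ezz'$ has entries

$$\Omega_{uv,\tilde u\tilde v}=2\nu^{-2}(\Gamma_{u\tilde u}\Gamma_{v\tilde v}+\Gamma_{u\tilde v}\Gamma_{v\tilde u}).$$

We claim that

$$\operatorname{tr}\Omega=(\tfrac12+o(1))\mu,\qquad\|\Omega\|_F^2\le C\mu^2/k,\qquad\mathbb E\|z\|^4\le C\mu^2.\tag{A.6}$$

The first statement follows from (A.2) and (A.5).

For the second, let $H$ be the positive semidefinite matrix with entries $\Gamma_{uv}^2$. By (A.5), its row sums are at most $\eta^{-4}$ and $\|H\|_F^2\le C\nu\eta^{-4}$. Also

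$$\|\Omega\|_F^2\le4\nu^{-4}\operatorname{tr}(AHAH)=4\nu^{-4}\|H^{1/2}AH^{1/2}\|_F^2 .$$

Splitting $A$ into $\mathbb EA$ and $A-\mathbb EA$, and using $p=\eta^4$, we find

$$\operatorname{tr}(AHAH)\le2p^2(2\nu\eta^{-4})^2+Cp\nu\|H\|_F^2\le Cp\nu^2\eta^{-4}.$$

This gives the second statement.

For the third, let $P$ have entries $G_{uv}^2$. Its row sums are the diagonal entries of $G^2$, so they and $\|P\|$ are at most $2/\eta$. We have $\|z\|^2\le2(Y_{ij}+Y_{ji})$, where $Y=P_{LL}A_{LR}P_{RL}$. The contribution of $\mathbb EA$ to each entry of $Y$ is at most $4\mu$. The block $P_{RL}$ contains only off-diagonal entries of $P$, so (A.4) gives

$$\|P_{RL}\|_F^2\le C\eta^{-3}p^{-1}\log^2\nu .$$

By (A.2), the contribution of $A-\mathbb EA$ to $Y$ has squared Frobenius norm at most $C\nu\eta^{-5}\log^2\nu$, which is $o(\nu^2\mu^2)$. Averaging over $i$ and $j$ completes the proof of (A.6).

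We next count the large eigenvalues of $JJ'$ from two traces, as in Chazelle and Lvov (2001). By (A.6) and Chebyshev's inequality, $\operatorname{tr}JJ'\ge k\mu/3$ with high probability. Moreover,

$$\mathbb E\operatorname{tr}\{(JJ')^2\}\le k\,\mathbb E\|z\|^4+k^2\|\Omega\|_F^2\le Ck\mu^2 .$$

The eigenvalues below $\mu/6$ sum to at most $k\mu/6$. So by the Markov and Cauchy–Schwarz inequalities, with probability at least one half, at least $ck$ eigenvalues are $\mu/6$ or more. Replacing one row of $J$ changes this count by at most one, so its variance is at most $k$ by the Efron–Stein inequality. Hence, for an absolute constant $c_2>0$, with high probability

(A.7) *$JJ'$ has at least $\ell=\lceil c_2k\rceil$ eigenvalues that are $\mu/6$ or more.*

Finally, $\mathbb E\|F\|^2=k\nu^{-2}\|G_{LL}\|_F^2\le2k/(\nu\eta)$. Since $\eta\to0$, with high probability

$$\|F\|^2\le k/(\nu\eta^{3/2}).\tag{A.8}$$

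*Step 3. Counting solutions.* By Fubini's theorem, with high probability the graph is such that $|\mathcal E|\le2k$ and both (A.7) and (A.8) hold on at least half of the cube of values of $B$. Fix such a graph.

The matrix $J$ has at most $8^k$ minors of order $\ell$. Where (A.7) holds, the Cauchy–Binet formula shows that their squares sum to at least $(\mu/6)^\ell$. So on a fraction at least $8^{-k}/2$ of the cube, (A.8) holds and one fixed minor has absolute value at least $8^{-k/2}(\mu/6)^{\ell/2}$.

Keep the $\ell$ coordinates of $F$ and the $\ell$ entries of $B$ that belong to this minor. Fix the other entries of $B$ so that the corresponding slice $\mathcal B$ of this set occupies at least the same fraction of the $\ell$-dimensional cube. The side of the cube exceeds $(p\nu)^{-1/2}$, so the resulting map $\tilde F:\mathcal B\to\mathbb R^\ell$ satisfies

$$\int_{\mathcal B}|\det d\tilde F|\ge C^{-k}\{\mu/(p\nu)\}^{\ell/2}=C^{-k}(\nu\eta^2)^{-\ell/2}.$$

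By (A.8) and $\ell\ge c_2k$, its image lies in a ball of volume at most $C^k(\nu\eta^{3/2})^{-\ell/2}$. The area formula shows that some point of the ball has at least

$$C^{-k}\eta^{-\ell/4}=C^{-k}p^{-\ell/16}$$

preimages in $\mathcal B$. All of them are nondegenerate. Since $p\to0$, their number is at least $p^{-ck}$ for large $\nu$. ∎
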